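# Weighted stochastic block model with many classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gamma-weighted stochastic block model (WSBM) on $n$ nodes with unknown parameters and an unrestricted number of classes. If the smallest class has $s$ nodes, the distributions of all edges can be estimated simultaneously, each with squared Hellinger error $O(\log n/s)$. This minimax optimal rate needs no separation, compactness or spectral condition. When some classes are very small, each edge is still estimated with squared error $O(\log^2 n/s')$, where $s'$ is the smaller of its own two class sizes.

If every two classes differ by Hellinger distance at least $\Delta$ in some block, and $s\Delta^2\ge C\log n$, the labels and the number of classes are recovered exactly. For balanced classes and a fixed, known $\Delta$, this permits order $n/\log n$ classes, which is optimal, in time $n^{O(\log n)}$. The method also gives the minimax entrywise rate for Hölder graphons with uniform latent positions. The estimators do not run in polynomial time.

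**Keywords** Weighted stochastic block model · Growing number of classes · Exact recovery · Uniform estimation · Model selection

## 1 Introduction

Network data often record the strength of each tie as well as its presence. The stochastic block model (SBM) of Holland et al. (1983) has therefore been adapted to weighted edges by Mariadassou et al. (2010), Aicher et al. (2015) and others. Ng and Murphy (2021) attach a gamma weight to each edge of a directed SBM. They prove consistency for a fixed number $Q$ of classes and a compact parameter space. They leave open a growing number of classes, weaker assumptions and asymptotic normality.

For fixed $Q$, recovery with unknown parameters is well understood (Abbe and Sandon 2015; Xu et al. 2020; Liu et al. 2026). For growing $Q$, the natural identifiability condition is that any two classes differ by a fixed amount in at least one block. Under a condition of this kind, Choi et al. (2012) show that maximum likelihood misclassifies a vanishing fraction of nodes when $Q=O(\sqrt n)$. Spectral methods give exact recovery up to about the same order (McSherry 2001; Vu 2018). Aalipur and Qin (2026) treat directed models with a growing, known $Q$ by neighbourhood smoothing.

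A nearly linear number of classes has been reached by restricting the connectivity matrix. Rohe et al. (2014) allow $n/\log^5 n$ classes and a vanishing fraction of errors, provided almost all between-class probabilities are very small. Chen and Xu (2016) reach order $n/\log n$ in the planted partition model.

Estimation without such restrictions has mostly been studied in average losses. Gao et al. (2015) obtain the minimax mean squared error $Q^2/n^2+\log Q/n$, and Zhang et al. (2017) control the average error in each row. The blocks that distinguish the classes may contain only a fraction $1/Q$ of the edges. The first of these bounds therefore says nothing about the labels once $Q\gg n^{2/3}$. Existing entrywise bounds rely on eigenvalue conditions (Abbe et al. 2020) or on conditions linking an observable distance to the latent one (Feng 2023).

In this paper, we estimate every edge distribution at the optimal uniform rate with no condition on the connectivity matrix. It follows that the general WSBM can be recovered exactly with order $n/\log n$ classes. To our knowledge, both conclusions are new for binary networks as well.

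The main difficulty is that a node cannot be compared with other nodes on every possible subset of the network, since some subset will fit its noise. We use the rest of the network to choose a short list of subsets, called witnesses, that detects every real difference. The true classes show that such a list exists, and it can be found without finding them.

## 2 Model specification

This section fixes the model, the distances used to measure error, and the two quantities on which the results depend.

### 2.1 Generative model

Let $n\ge16$, and let $z_1,\dots,z_n\in\{1,\dots,Q\}$ be the class labels, with no class empty. Given the labels, the weights $Y_{ij}$, $i\ne j$, are independent and

$$Y_{ij}\sim P_{ij}:=\mu_{z_iz_j},$$

where the $\mu_{ql}$ are distributions on $[0,\infty)$. A zero weight denotes an absent edge. In the *gamma WSBM* of Ng and Murphy (2021), each $\mu_{ql}$ belongs to

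$$\mathcal G=\{(1-\pi)\delta_0+\pi\,\mathrm{Ga}(\alpha,\beta):\ \pi\in[0,1],\ \alpha,\beta>0\}.$$

Unless $\mathcal G$ is mentioned, the $\mu_{ql}$ are arbitrary. In Sects. 3–5, probabilities are conditional on the labels. All quantities may depend on $n$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $x\lesssim y$ means $x\le Cy$.

### 2.2 Distances between edge distributions

Let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and define

$$D(\mu,\nu)=\sup_I\left|\sqrt{\mu(I)}-\sqrt{\nu(I)}\right|,$$

where $I$ ranges over intervals, including single points. Then $D$ is a metric and $D\le\min(1,H)$. Minkowski's inequality gives

$$D\Big(\frac1M\sum_{r=1}^M\mu_r,\ \frac1M\sum_{r=1}^M\nu_r\Big)\le\max_rD(\mu_r,\nu_r).\tag{1}$$

Thresholding an observation can cost a logarithmic factor in squared Hellinger distance (Pensia et al. 2024). For gamma weights, the cost is bounded over the whole parameter space.

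**Proposition 1** *For all $\mu,\nu\in\mathcal G$, $H(\mu,\nu)\le C\,D(\mu,\nu)$.*

### 2.3 Class sizes and separation

Let $n_q$ be the size of class $q$, and put

$$s=\min_qn_q,\qquad s_{ij}=\min(n_{z_i},n_{z_j}).$$

The separation of the model is

$$\Delta=\min_{q\ne q'}\max_l\Delta_l(q,q'),\qquad \Delta_l(q,q')=\max\{D(\mu_{ql},\mu_{q'l}),\,D(\mu_{lq},\mu_{lq'})\},$$

with $\Delta=1$ if $Q=1$. In the gamma WSBM, replacing $D$ by $H$ changes $\Delta$ by at most a constant factor. For positive edge probabilities, either of Assumptions 1 and 5 of Ng and Murphy (2021) implies $\Delta>0$.

## 3 Uniform estimation of edge distributions

The main result places no restriction on $Q$, on $\Delta$ or on the $\mu_{ql}$.

**Theorem 1** *There is a randomized estimator $(\hat P_{ij})$, whose only input is the network, such that in every WSBM, with probability at least $1-1/n$,*

$$D^2(\hat P_{ij},P_{ij})\le C\min\Big\{\frac{\log n}{s},\ \frac{\log^2n}{s_{ij}}\Big\}\qquad\text{for all }i\ne j.$$

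*In the gamma WSBM, one can take $\hat P_{ij}\in\mathcal G$ and replace $D$ by $H$.*

The first bound is optimal by Theorem 3 below. The second shows that small classes cost at most one further logarithm on edges between large classes. For planted partitions, this type of robustness was studied by Ailon et al. (2013).

The estimator combines two constructions, each indexed by an integer $k\ge1$. Set

$$\varepsilon_k=4\sqrt{\log n/k},\qquad T=\lceil\log_2n\rceil.$$

Assign the nodes independently to sets $U,W_0,W_1,\dots,W_T$, with probabilities $\frac12,\frac14,\frac1{4T},\dots,\frac1{4T}$, and let $W=\bigcup_tW_t$. To estimate $P_{ij}$, delete $i$ and $j$ from these sets, as in leave-one-out refinement (Gao et al. 2017). We use only the weights on $U\times W$, on $U\times\{j\}$ and on $\{i\}\times W$. These three arrays are independent. The same is true in an undirected network, so the results of this section hold there too.

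For disjoint sets of nodes $A,B$, write

$$F(A,B)=\frac1{|A||B|}\sum_{u\in A,\,v\in B}\delta_{Y_{uv}},\qquad P(A,B)=\frac1{|A||B|}\sum_{u\in A,\,v\in B}P_{uv}.$$

Given $m$, a *row set* is an $m$-subset of $U$ and a *column set* is an $m$-subset of $W$. Ties are broken in a fixed order. If a construction cannot be completed, it returns $\delta_0$.

### 3.1 Witness lists

Take $m=k$. A row set $A$ *covers* a pair of column sets $(B,B')$ if

$$D\big(F(A,B),F(A,B')\big)\ge\max_{A'}D\big(F(A',B),F(A',B')\big)-4\varepsilon_k,$$

where the maximum is over all row sets.

- Build a list $\mathcal A$ in $n^3$ steps, each time adding the row set that covers the most pairs not yet covered. Call the list *complete* if it covers every pair.
- Choose the column set $\hat B$ that minimizes $\max_{A\in\mathcal A}D(F(A,B),F(A,j))$.
- Return $F(i,\hat B)$.

**Proposition 2** *Let $11\varepsilon_k<1$ and $s_{ij}\ge8k$. With probability at least $1-n^{-4}/2$, both of the following hold.*

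1. *If the list is complete, then $D(F(i,\hat B),P_{ij})\le11\varepsilon_k$.*
2. *If $s\ge8k$, then the list is complete.*

*The construction takes $n^{3k+O(1)}$ operations.*

The first step is greedy set cover (Lovász 1975), and the second is a minimum distance rule in the style of Yatracos (1985). Comparing arrays through their averages over rectangles goes back to Frieze and Kannan (1999).

### 3.2 Randomized witnesses

When there are many small classes, the true classes no longer guarantee a short complete list. We then choose witnesses adaptively. Take $m=kT$, $\lambda=n^T$ and $S_1=W_0$. Round $t=1,\dots,T$ has three steps.

- For each row set $A$, let $\rho_t(A)=F(A,b)$, where $b\in S_t$ minimizes the radius of the smallest closed $D$-ball about $F(A,b)$ that contains $F(A,b')$ for more than half of the $b'\in S_t$.
- Say that $A$ *flags* $b\in W_t$ if $D(F(A,b),\rho_t(A))>12\varepsilon_k$. Draw $n$ row sets in succession. Each draw selects $A$ with probability proportional to $\lambda^{N(A)}$, where $N(A)$ counts the nodes of $W_t$ flagged by $A$ and by no earlier draw.
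- If every drawn set satisfies $D(F(A,j),\rho_t(A))\le10\varepsilon_k$, stop and put $\rho_{ij}=\rho_t$. Otherwise, take the first drawn $A$ that violates this inequality. Let $b_t\in S_t$ minimize $D(F(A,b),F(A,j))$, and set

$$S_{t+1}=\{b\in S_t:\ D(F(A,b),F(A,b_t))\le4\varepsilon_k\}.$$

After stopping, choose the column set $\hat B$ that minimizes $\max_AD(F(A,B),\rho_{ij}(A))$, and return $F(i,\hat B)$.

**Proposition 3** *Let $11\varepsilon_k<1$ and $s_{ij}\ge32kT$. With probability at least $1-n^{-4}/2$, the construction stops within $T$ rounds and*

$$\max_AD\big(\rho_{ij}(A),P(A,j)\big)\le13\varepsilon_k,\qquad D\big(F(i,\hat B),P_{ij}\big)\le29\varepsilon_k.$$

The centre $\rho_t(A)$ is the metric median used by Hsu and Sabato (2016). The draws use the exponential mechanism of McSherry and Talwar (2007), and our comparison argument for them adapts the private set cover analysis of Gupta et al. (2010). The use of such randomization to prevent overfitting follows Dwork et al. (2015).

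## 4 Asymptotic recovery of class labels

Let $\tilde P_{ij}$ be the output of Sect. 3.1. Join two nodes $i,i'$ if

$$\max_{j\notin\{i,i'\}}\max\{D(\tilde P_{ij},\tilde P_{i'j}),\ D(\tilde P_{ji},\tilde P_{ji'})\}\le22\varepsilon_k,\tag{2}$$

and let $\hat z^{(k)}$ be the partition into connected components.

**Theorem 2**

*(a) If $s\ge8k$ and $\Delta>44\varepsilon_k$, then $\hat z^{(k)}$ is the true partition with probability at least $1-n^{-2}$.*

*(b) Call a class large if it has at least $32kT$ nodes. There is a test on pairs of nodes with the following property in every WSBM, with probability at least $1-2n^{-2}$. For all $i,j$ in large classes, it accepts if $z_i=z_j$, and it rejects if $\Delta_l(z_i,z_j)>52\varepsilon_k$ for some large class $l$.*

Suppose that $s\ge\gamma_0n/Q$ and $\Delta\ge\Delta_0$, where $\gamma_0,\Delta_0>0$ are fixed and $\Delta_0$ is known. Taking $k$ of order $\log n/\Delta_0^2$ gives exact recovery for

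$$Q\le c\,\gamma_0\Delta_0^2\,\frac{n}{\log n}$$

in time $n^{O(\log n/\Delta_0^2)}$. The undirected version of part (a) includes the planted clique problem. A polynomial-time procedure with the same guarantee would therefore refute the planted clique conjecture.

The next result shows that the orders of the first bound in Theorem 1 and of the condition in Theorem 2(a) cannot be improved in the worst case.

**Theorem 3** *Let $2\le s\le n/2$ and $\delta^2=\min\{1/16,\ \log n/(1000s)\}$. There are gamma WSBM parameters with $Q=\lfloor n/s\rfloor$ and $\Delta\ge\delta/2$, and a set of labellings with smallest class size $s$, such that the following hold even when the parameters are known.*

1. *For every estimator of the edge distributions, $\max_{i\ne j}D(\hat P_{ij},P_{ij})\ge\delta/4$ with probability at least $1/2$ under one of these labellings.*
2. *Every estimator of the partition is wrong with probability at least $1/2$ under one of these labellings.*

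## 5 Choosing the number of classes

The partition $\hat z^{(k)}$ does not use $Q$, and $k$ can also be chosen from the data. Let $\hat z=\hat z^{(k)}$ for the first $k$ at which some class of $\hat z^{(k)}$ has fewer than $8(k+1)$ nodes. Let $\hat Q$ be its number of classes.

**Theorem 4** *Let $C_0=705^2$. If $s\Delta^2\ge C_0\log n$, then with probability at least $1-1/n$, $\hat z$ is the true partition and $\hat Q=Q$.*

No upper bound on $Q$ is supplied to this rule. On the event of the theorem, its running time is $n^{O(s)}$.

## 6 Estimation of WSBM parameters

We now let the labels be independent with class probabilities $\theta_1,\dots,\theta_Q$. Let $\hat\theta$ be the class proportions of $\hat z$. For each estimated block, choose $\hat\mu_{ql}\in\mathcal G$ that minimizes the $D$-distance to the block's empirical distribution, to within $1/n$. Write $n_{ql}$ for the number of ordered pairs of distinct nodes in block $(q,l)$.

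**Corollary 1** *Consider a gamma WSBM with $n\Delta^2\min_q\theta_q\ge2C_0\log n$. With probability $1-O(1/n)$, $\hat Q=Q$ and, after relabelling,*

$$\Big|\frac{\hat\theta_q}{\theta_q}-1\Big|\le C\sqrt{\frac{\log n}{n\theta_q}},\qquad H^2(\hat\mu_{ql},\mu_{ql})\le\frac{C\log n}{n_qn_l}\qquad\text{for all }q,l.$$

*Along any sequence of such models with $Q\ge2$, $(\hat\theta_q-\theta_q)/\sqrt{\theta_q(1-\theta_q)/n}$ is asymptotically standard normal. Suppose also that block $(q,l)$ has a fixed parameter $\vartheta=(\pi,\alpha,\beta)$ with $0<\pi<1$. Then the maximum likelihood estimator computed within that block of $\hat z$ satisfies*

$$\sqrt{n_{ql}}\,(\hat\vartheta-\vartheta)\Rightarrow N\big(0,\mathcal I(\vartheta)^{-1}\big),$$

*where $\mathcal I$ is the Fisher information of one edge.*

These are the same limits as when the labels are observed.

## 7 Extension to latent positions

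Witness lists do not require exact classes. Let $\xi_1,\dots,\xi_n$ be unobserved independent uniform points of $[0,1]^d$. Given these points, let the weights be independent with $P_{ij}=K(\xi_i,\xi_j)$. For a signed measure, write $\|\mu\|=\sup_I|\mu(I)|$.

Let $\mathcal H(\gamma,L)$ consist of the kernels $K$ with the following property. For every interval $I$ and every $x$, the functions $K(\cdot,x)(I)$ and $K(x,\cdot)(I)$ have partial derivatives of order $\lceil\gamma\rceil-1$ that are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$.

**Theorem 5** *Fix $\gamma,L>0$ and $d\ge1$, and let $r_n=(\log n/n)^{\gamma/(2\gamma+d)}$. There are constants $c_1,C_1>0$, depending only on $\gamma,L,d$, and an estimator, depending on $\gamma,d$, such that*

$$\sup_{K\in\mathcal H(\gamma,L)}\mathbb P\Big(\max_{i\ne j}\|\hat P_{ij}-P_{ij}\|>C_1r_n\Big)\to0.$$

*For every estimator, the same supremum with $c_1$ in place of $C_1$ tends to $1$, even if it is restricted to binary networks.*

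The rate $r_n$ is the uniform rate for nonparametric regression on $d$ observed covariates (Stone 1982). No rank or injectivity condition is imposed on $K$.

## 8 Discussion

A difference in one block between every two classes suffices for exact recovery with order $n/\log n$ balanced classes, provided that difference stays bounded away from zero. The edge distributions can be estimated uniformly without any separation. For gamma weights, neither conclusion needs bounds on the parameters.

Several limitations remain. The constants are large and not sharp, and the procedures are not intended for direct numerical use. The results concern new estimators, and make no claim about the usual maximum likelihood or variational estimators. The quantity $\Delta$ uses only the best single block, so small differences spread over many blocks may permit recovery in models not covered here. Finally, we do not know whether the extra logarithm in the second bound of Theorem 1 is necessary.

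## Auxiliary results

**Lemma 1** *Let $F$ be the empirical distribution of $M$ independent nonnegative variables, and let $P$ be the average of their distributions. For $t>0$,*

$$\mathbb P\Big(D(F,P)>\sqrt{t/M}+\sqrt{2/M}\Big)\le4M^2e^{-t}.$$

*Proof* Fix an interval $I$ and put $p=P(I)$. The Chernoff bound for either tail of $F(I)$ at level $f$ has exponent

$$M\{f\log(f/p)-f+p\}\ge M(\sqrt f-\sqrt p)^2.$$

Hence $|\sqrt{F(I)}-\sqrt p|\le\sqrt{t/M}$ except with probability $2e^{-t}$.

The quantiles of $P$ of orders $1/M,\dots,(M-1)/M$ divide the half-line into at most $2M-1$ cells. Each cell is a single point or has mass at most $1/M$. Apply the preceding bound to the at most $2M^2$ unions of consecutive cells. Any interval lies between two such unions, the smaller possibly empty, whose masses differ by at most $2/M$. □

**Lemma 2** *Let $k\le m\le n/8$.*

*(a) For a fixed set of $m$ weights, $\mathbb P(D(F,P)>\varepsilon_k)\le n^{2-9m/k}/16$.*

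*(b) Except with probability $n^{4-7m}$,*

$$D(F(A,B),P(A,B))\le\varepsilon_k\quad\text{for all row sets }A\text{ and column sets }B.\tag{3}$$

*Proof* For (a), use Lemma 1 with $M=m$ and $t=9(m/k)\log n$. For (b), use $M=m^2$ and $t=9m\log n$, and sum over at most $n^{2m}$ pairs. □

### Proof of Proposition 1

First let $\mu=\mathrm{Ga}(\alpha,\beta)$ and $\nu=\mathrm{Ga}(\alpha',\beta')$, and put $\eta=D(\mu,\nu)$. Since $H\le\sqrt2$, we may assume that $\eta$ is below a small absolute constant. Both distances are symmetric and invariant under rescaling, so take $\beta=1$. The log-likelihood ratio is

$$\ell(y)=\log\frac{d\nu}{d\mu}(y)=\text{const}+a\log y-by,\qquad a=\alpha'-\alpha,\quad b=\beta'-1.$$

On a compact interval $I\subset(0,\infty)$, the function $e^\ell$ takes the value $\nu(I)/\mu(I)$. Therefore

$$\mu(I)\ge4\eta^2\quad\Longrightarrow\quad|\ell(y)|\le4\eta/\sqrt{\mu(I)}\ \text{ for some }y\in I.\tag{4}$$

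*Case 1: $\max(\alpha,\alpha')\ge1$.* By symmetry, let $\alpha\ge1$. The intervals $\alpha+\sqrt\alpha\,[r,r+1]$, $r=0,2,4$, have mass at least $c$, by continuity in $\alpha$ and the central limit theorem. Apply (4) to each of them. The mean value theorem then gives a point of $[\alpha,\alpha+5\sqrt\alpha]$ where $|\ell''|\lesssim\eta/\alpha$, and another where $|\ell'|\lesssim\eta/\sqrt\alpha$. It follows that

$$|a|\lesssim\alpha\eta,\qquad|a/\alpha-b|\lesssim\eta/\sqrt\alpha.$$

In particular, $|a|\le\alpha/2$ and $|b|\le1/2$. Put $x=(a/\alpha-b)/(1+b)$ and $g=\psi-\log$, where $\psi$ is the digamma function. The symmetrized Kullback–Leibler divergence bounds $H^2$ and equals

$$\int\ell\,d(\nu-\mu)=a\{g(\alpha')-g(\alpha)\}+a\{\log(1+x)-x\}+\alpha(1+b)x^2.$$

Since $0<g'(y)\le y^{-2}$, this is $\lesssim a^2/\alpha^2+\alpha x^2\lesssim\eta^2$.

*Case 2: $\alpha,\alpha'<1$.* By symmetry, let $\beta'\ge1$. The intervals $[1,2]$, $[3,4]$ and $[5,6]$ have mass at least $c\alpha$. Thus either $\alpha\lesssim\eta^2$, or (4) applies to all three and the preceding argument gives $b\lesssim\eta/\sqrt\alpha$. In both cases,

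$$\alpha\min(b,1)^2\lesssim\eta^2.\tag{5}$$

Suppose that $b>1$. Then (5), and the same argument with $\mu$ and $\nu$ exchanged, give $\alpha,\alpha'\lesssim\eta^2$. For $J=[1/\beta',\infty)$, we have $\nu(J)\le\alpha'$ and

$$e^{-1}(1-\beta'^{-\alpha})\le\mu([1/\beta',1])\le\mu(J)\le2\nu(J)+2\eta^2\lesssim\eta^2.$$

Combining this with (5), for every $b\ge0$ we obtain

$$\alpha\min\{\log\beta',\log^2\beta'\}\lesssim\eta^2,\qquad\beta'^{-\alpha}\ge1/2.\tag{6}$$

The intervals $\beta'^{-1}[e^{-2/\alpha},e^{-1/\alpha}]$ and $\beta'^{-1}[e^{-4/\alpha},e^{-3/\alpha}]$ consequently have mass at least $c$. On both, $by\le\min(b,1)e^{-1/\alpha}\lesssim\eta$ by (5). Applying (4) to each and subtracting gives $|a|/\alpha\lesssim\eta$.

Let $\omega=\mathrm{Ga}(\alpha,\beta')$. By (6),

$$H^2(\mu,\omega)=2-2\cosh^{-\alpha}(\tfrac12\log\beta')\le\alpha\min\{\log\beta',\log^2\beta'\}\lesssim\eta^2.$$

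Also, $H^2(\omega,\nu)\le a\{\psi(\alpha')-\psi(\alpha)\}\lesssim a^2/\alpha^2\lesssim\eta^2$. This finishes Case 2.

Finally, let $\mu=(1-\pi)\delta_0+\pi G$ and $\nu=(1-\pi')\delta_0+\pi'G'$, with $G,G'$ gamma and $\eta=D(\mu,\nu)$. Both $|\sqrt\pi-\sqrt{\pi'}|$ and $|\sqrt{1-\pi}-\sqrt{1-\pi'}|$ are at most $\eta$. Hence $\sqrt\pi\,D(G,G')\le2\eta$, and

$$H(\mu,\nu)\le2\eta+\sqrt\pi\,H(G,G')\lesssim\eta.\qquad\square$$

## Proofs

In the first two proofs, write $\varepsilon=\varepsilon_k$. The condition $11\varepsilon<1$ gives $k>1936\log n$.

### Proof of Proposition 2

By the Chernoff bound, except with probability $2ne^{-k/2}$, every class of size at least $8k$ retains at least $k$ nodes in each of $U$ and $W$. For each such class $q$, fix a row set $A_q$ and a column set $B_q$ contained in it. Assume also that (3) holds.

Suppose that $s\ge8k$. For every $u\in U$ and column set $B$, we have $P(u,B)=P(A_{z_u},B)$. By (1), for all $A',B,B'$,

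$$D\big(P(A',B),P(A',B')\big)\le\max_qD\big(P(A_q,B),P(A_q,B')\big).$$

Replacing $P$ by $F$ costs at most $2\varepsilon$ on each side. Thus the $Q\le n$ sets $A_q$ cover every pair, and each greedy step covers at least a fraction $1/n$ of the remaining pairs. After $n^3$ steps, at most $n^{2k}e^{-n^2}<1$ pairs remain. This proves part 2.

For part 1, note that $\mathcal A$ is independent of the weights on $U\times\{j\}$, and $\hat B$ is independent of the weights on $\{i\}\times W$. By Lemma 2(a), except with probability $(n^3+1)n^{-7}/16$,

$$\max_{A\in\mathcal A}D(F(A,j),P(A,j))\le\varepsilon,\qquad D(F(i,\hat B),P(i,\hat B))\le\varepsilon.\tag{7}$$

Let $A^*=A_{z_i}$ and $B^*=B_{z_j}$. Since $P(A,j)=P(A,B^*)$, the criterion defining $\hat B$ is at most $2\varepsilon$ at $B^*$. Therefore

$$\max_{A\in\mathcal A}D\big(F(A,\hat B),F(A,B^*)\big)\le4\varepsilon.$$

If the list is complete, the same distance is at most $8\varepsilon$ for every row set, including $A^*$. By (3),

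$$D(P(i,\hat B),P_{ij})=D\big(P(A^*,\hat B),P(A^*,B^*)\big)\le10\varepsilon.$$

Together with (7), this proves part 1. The exceptional probabilities sum to less than $n^{-4}/2$. There are at most $n^{3k}$ triples $(A,B,B')$, and each distance is computable in polynomial time. □

### Proof of Proposition 3

Call the other members of the class of $j$ its *twins*. Say that a node $b$ is *accurate* on a row set $A$ if $D(F(A,b),P(A,b))\le\varepsilon$. For fixed $A$ and $b$, Lemma 2(a) bounds the probability of inaccuracy by $p=n^{2-9T}$.

*Step 1: concentration.* We use the following events.

- **E1.** The set $U$ contains at least $m$ members of the class of $i$. The set $W_0$ contains more than $kT$ twins, and each of $W_1,\dots,W_T$ contains at least $3k$ twins. This fails with probability at most $(T+2)e^{-k}$.
- **E2.** Inequality (3) holds.
- **E3.** On every row set, fewer than $k$ nodes of $W$ are inaccurate. By independence of the columns, this fails with probability at most $n^m(np)^k=n^{(3-8T)k}$.
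- **E4.** Node $j$ is accurate on every drawn set.
- **E5.** If $\hat B$ is produced, then $D(F(i,\hat B),P(i,\hat B))\le\varepsilon$. This fails with probability at most $p$.

To bound the failure probability of E4, fix the weights on $U\times W$ and the random numbers used for the draws. Column $j$ affects later rounds only through the position of the selected set and the node $b_t$. There are at most $n^2$ possibilities per round. All drawn sets therefore belong to a family of at most $n^{2T}$ sets that is independent of column $j$. Thus E4 fails with probability at most $n^{2T}p$.

*Step 2: the draws find a real difference.* In round $t$, let $g(A)$ be the number of twins in $W_t$ flagged by $A$. Call $A$ *quiet* if $D(P(A,j),\rho_t(A))\le11\varepsilon$. We claim that, except with probability $2n^2\lambda p+n^{1-m}$,

$$\max_Ag(A)\ge2k\quad\Longrightarrow\quad\text{some set drawn in round }t\text{ is not quiet}.\tag{8}$$

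Condition on the split, on the earlier rounds, and on all weights outside the twin columns in $W_t$. This fixes $\rho_t$. A quiet set flags a twin only if that twin is inaccurate on it. Since $n\lambda p\le1$, every quiet $A$ satisfies

$$\mathbb E\big[\lambda^{g(A)}\mathbf 1\{g(A)\ge1\}\big]\le(1+\lambda p)^n-1\le2n\lambda p.\tag{9}$$

Let $\nu$ be the law of the draws when all twins are deleted from $W_t$. It does not depend on their weights. If $A_1,\dots,A_{r-1}$ flag no twin, the actual probability of drawing $A_1,\dots,A_r$ is at most

$$\lambda^{g(A_r)}\,\nu(A_1,\dots,A_r).$$

Indeed, only the last numerator changes, and restoring the twins can only increase each normalizing constant. Take expectations and sum over $r\le n$, using (9). The probability that the first draw to flag a twin is quiet is at most $2n^2\lambda p$.

Now fix all weights and suppose that $\max_Ag(A)\ge2k$. Until a twin is flagged, each normalizing constant is at least $\lambda^{2k}=n^{2m}$. A draw then flags no new node with probability at most $n^{-m}$. Since $|W_t|<n$, the $n$ draws cannot all flag new nodes. Hence some twin is flagged except with probability $n^{1-m}$. This proves (8).

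As $T\ge4$, the probability that any of E1–E5 fails, or that (8) fails in some round, is less than $n^{-4}/2$. Assume from now on that none fails.

*Step 3: the construction stops.* We show inductively that $S_t$ contains more than $k(T-t+1)$ twins. This holds for $t=1$ by E1.

Suppose that round $t$ continues with the set $A$. By E3, more than $k(T-t)$ twins in $S_t$ are accurate on $A$. By E4, each of them satisfies $D(F(A,b),F(A,j))\le2\varepsilon$. The same bound holds for $b_t$, so all these twins belong to $S_{t+1}$. This completes the induction.

If $|S_{t+1}|>|S_t|/2$, then the balls of radius $4\varepsilon$ about $F(A,b_t)$ and $\rho_t(A)$ each contain a majority of the points $F(A,b)$, $b\in S_t$. They intersect, so $D(F(A,j),\rho_t(A))\le10\varepsilon$. This contradicts the choice of $A$.

Thus each round that continues at least halves $S_t$ and leaves it nonempty. Since $|W_0|<2^T$, this cannot happen $T$ times.

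*Step 4: the error.* Let $t$ be the final round, and suppose that $D(P(A,j),\rho_t(A))>13\varepsilon$ for some $A$. This set flags every twin in $W_t$ that is accurate on it, so $g(A)\ge2k$ by E1 and E3. By (8), some drawn set is not quiet. By E4, that set violates the stopping rule, a contradiction. This proves the first inequality of the proposition.

For a column set consisting of twins, the criterion defining $\hat B$ is therefore at most $14\varepsilon$. Let $A^*$ be a row set contained in the class of $i$. Then

$$D(P(i,\hat B),P_{ij})=D\big(P(A^*,\hat B),P(A^*,j)\big)\le\varepsilon+14\varepsilon+13\varepsilon.$$

Event E5 gives the second inequality. □

### Proof of Theorem 1

For $k\le n$, let $\hat P_{ij}^{(k)}$ be the output of Sect. 3.1 if its list is complete, and the output of Sect. 3.2 otherwise. Put

$$k^*=\big\lfloor\max\{s/8,\ s_{ij}/(32T)\}\big\rfloor.$$

For each $k\le k^*$, Propositions 2 and 3 give $D(\hat P_{ij}^{(k)},P_{ij})\le29\varepsilon_k$, except with probability $n^{-4}$. When $11\varepsilon_k\ge1$, the bound holds because $D\le1$. It therefore holds for all $i,j$ and all such $k$ with probability at least $1-1/n$.

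Following Lepski (1991), let $\hat k$ be the largest $k\le n$ such that

$$D(\hat P_{ij}^{(k)},\hat P_{ij}^{(k')})\le58\varepsilon_{k'}\quad\text{for all }k'\le k,$$

and set $\hat P_{ij}=\hat P_{ij}^{(\hat k)}$. If $k^*\ge1$, then $\hat k\ge k^*$ and the error is at most $87\varepsilon_{k^*}$, as required. If $k^*=0$, the claim follows from $D\le1$.

In the gamma WSBM, replace $\hat P_{ij}$ by a member of $\mathcal G$ that minimizes the $D$-distance to it, to within $1/n$. This at most doubles the error and adds $1/n$. Proposition 1 completes the proof. □

### Proof of Theorem 2

(a) If $s\ge8k$, Proposition 2 shows that all $\tilde P_{ij}$ have error at most $11\varepsilon_k$, with probability at least $1-n^{-2}$. On this event, (2) holds for any two nodes in the same class. For nodes in different classes, choose $j\notin\{i,i'\}$ in a class that separates them by at least $\Delta$. The left side of (2) is then at least $\Delta-22\varepsilon_k>22\varepsilon_k$.

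(b) If $11\varepsilon_k\ge1$, the test that always accepts suffices. Otherwise, note that $\rho_{ij}$ and $\rho_{ji}$ are defined on the same row sets. Accept if

$$\max_AD(\rho_{ij}(A),\rho_{ji}(A))\le26\varepsilon_k$$

both in the network and in its transpose. Except with probability $2n^{-2}$, Proposition 3 applies to all relevant pairs in both networks, and every large class contains a row set. Each statistic is then within $26\varepsilon_k$ of the corresponding $\max_AD(P(A,j),P(A,i))$. These maxima vanish if $z_i=z_j$. For each large class $l$, one of them is at least $\Delta_l(z_i,z_j)$. □

### Proof of Theorem 3

Use $\mathrm{Ga}(1,1)$ weights, with edge probability $1/2+\delta$ within classes and $1/2$ between them. The two edge distributions are at $D$-distance at least $\delta/2$, so $\Delta\ge\delta/2$. Their Kullback–Leibler divergence in either direction is at most $6\delta^2$.

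Start with classes of sizes between $s$ and $2s$, the first being $\{1,\dots,s\}$. For each $u>s$, form a labelling by exchanging the labels of $1$ and $u$. There are at least $n/2$ such labellings. Each changes at most $12s$ edge distributions, so its divergence from the starting model is at most $72s\delta^2$. By Fano's inequality (Tsybakov 2009), the average probability of identifying $u$ is at most

$$\frac{72s\delta^2+\log2}{\log(n/2)}\le\frac12.$$

The true partition identifies $u$, because $u$ is the only node beyond $s$ in the class of node $2$. An estimate with uniform error below $\delta/4$ identifies it for the same reason. □

### Proof of Theorem 4

Let $k^*=\lfloor s/8\rfloor\ge s/16$. The assumption gives $44\varepsilon_{k^*}\le704\sqrt{\log n/s}<\Delta$. With probability at least $1-1/n$, the event used in the proof of Theorem 2(a) holds for every $k\le k^*$.

For $k<k^*$, each estimated class is then a union of true classes. It has at least $s\ge8(k+1)$ nodes, so the rule does not stop. At $k^*$, the partition is exact and $s<8(k^*+1)$, so the rule stops. □

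### Proof of Corollary 1

The Chernoff bound gives $n_q\ge n\theta_q/2$ and $|n_q-n\theta_q|\le C\sqrt{n\theta_q\log n}$ for all $q$, with probability $1-O(1/n)$. By Theorem 4, all the estimators then coincide with those computed from the true labels, except with probability $O(1/n)$.

Apply Lemma 1 with $t=8\log n$ to each of the at most $n^2$ true blocks, and then use Proposition 1. This gives the Hellinger bound. Finally, $n\theta_q(1-\theta_q)\to\infty$, and $n_{ql}\to\infty$ in probability. The limits follow from the binomial central limit theorem and the asymptotic normality of maximum likelihood in a regular exponential family. □

### Proof of Theorem 5

Constants in this proof may depend on $\gamma,L,d$.

*Upper bound.* Put

$$h=\big\lceil(n/\log n)^{1/(2\gamma+d)}\big\rceil^{-1},\qquad m=nh^d,\qquad\varepsilon=\sqrt{\log n/m}.$$

Both $\varepsilon$ and $h^\gamma$ are of order $r_n$. Use the split of Sect. 3. For $w\in\mathbb R^U$ and $v\in\mathbb R^W$, let $F(w,v)=\sum_{u,t}w_uv_t\delta_{Y_{ut}}$, and define $P(w,v)$ similarly. A single node in either argument stands for a unit weight on that node. Write $|w|_*=\max(\|w\|_1,m\|w\|_\infty)$.

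Since $\|F-P\|\le2D(F,P)$, Lemma 1 and a union bound give, with probability tending to one,

$$\|(F-P)(\mathbf 1_A,\mathbf 1_B)\|\le C\big(|A|\sqrt{|B|}+|B|\sqrt{|A|}\big)\sqrt{\log n}$$

for all $A\subseteq U$ and $B\subseteq W$. A nonnegative vector $w$ is the integral of the indicators of its level sets $A_x=\{u:w_u>x\}$. Moreover,

$$\int|A_x|\,dx\le|w|_*,\qquad\int\sqrt{|A_x|}\,dx\le\sqrt{\|w\|_1\|w\|_\infty}\le|w|_*/\sqrt m.$$

Treating positive and negative parts separately, we obtain

$$\|(F-P)(w,v)\|\le C\varepsilon|w|_*|v|_*\quad\text{for all }w,v.\tag{10}$$

A fixed vector has at most $2n$ such level sets. The same argument therefore gives, for fixed $w,v$ and except with probability $n^{-5}$,

$$\|(F-P)(w,j)\|\le C\varepsilon|w|_*,\qquad\|(F-P)(i,v)\|\le C\varepsilon|v|_*.\tag{11}$$

Next divide $[0,1]^d$ into cubes of side $h$. In each cube, let $\phi$ be the vector of rescaled monomials of degree less than $\gamma$. Let $G=m^{-1}\sum_t\phi(\xi_t)\phi(\xi_t)^\top$, the sum being over the nodes of $U$ in that cube. By Bernstein's inequality, with probability tending to one, all these matrices have bounded inverses and each cube contains at most $2m$ nodes. Deleting two nodes does not affect these properties.

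For any node $u$, give weight $m^{-1}\phi(\xi_u)^\top G^{-1}\phi(\xi_t)$ to each $t\in U$ in its cube, and call the resulting vector $w^u$. It reproduces the value at $\xi_u$ of every polynomial of degree less than $\gamma$. Construct $v^u$ on $W$ in the same way. There is a constant $\kappa=\kappa(\gamma,d)$ with $|w^u|_*,|v^u|_*\le\kappa$, and Taylor's theorem gives

$$\|P(w^u,t)-K(\xi_u,\xi_t)\|\le C\varepsilon,\qquad\|P(t,v^u)-K(\xi_t,\xi_u)\|\le C\varepsilon\tag{12}$$

for all $u,t$.

Define the *defect* of a list $a^1,\dots,a^n\in\mathbb R^U$, with each $|a^r|_*\le\kappa$, as

$$\sup_{|w|_*\le\kappa,\ |v|_*\le2\kappa}\Big\{\|F(w,v)\|-\kappa\max_r\|F(a^r,v)\|\Big\}.$$

Choose a list whose defect is within $\varepsilon$ of the infimum. Then choose $\hat v$ with $|\hat v|_*\le\kappa$ that minimizes $\max_r\|F(a^r,v)-F(a^r,j)\|$ to within $\varepsilon$. Both choices can be made measurably among rational vectors. The estimator is $F(i,\hat v)$.

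We have $\|P(w,v)\|\le\kappa\max_{u\in U}\|P(u,v)\|$ whenever $|w|_*\le\kappa$. By (10) and (12), the list $(w^u)_{u\le n}$ has defect at most $C\varepsilon$, and hence so does the chosen list.

That list is independent of column $j$, and $\hat v$ is independent of row $i$, given the positions. Thus (11) applies to them for all $i,j$ with probability $1-O(n^{-2})$. By (10)–(12), the criterion defining $\hat v$ is at most $C\varepsilon$ at $v^j$. Therefore $\max_r\|F(a^r,\hat v-v^j)\|\le C\varepsilon$, and the defect bound gives

$$\|F(w^i,\hat v-v^j)\|\le C\varepsilon.$$

Applying (10), (12) and (11) in turn yields $\|F(i,\hat v)-P_{ij}\|\le C\varepsilon$.

*Lower bound.* Take two disjoint cubes of side $h$. Let $\varphi_1,\varphi_2$ be rescaled copies of a smooth $[0,1]$-valued bump, supported in these cubes and equal to $1$ on their central cubes of side $h/2$. Let $K(x,y)$ be Bernoulli with parameter

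$$\tfrac12+\delta\,\varphi_1(x)\varphi_2(y),\qquad\delta=c_2h^\gamma.$$

For small $c_2$, this kernel lies in $\mathcal H(\gamma,L)$. Choose $h$ so that $nh^d\delta^2=c_3\log n$. Then $\delta$ is of order $r_n$.

Reveal the nodes in the second cube and their positions. With probability tending to one, there are at most $2nh^d$ of them, and one has $\varphi_2=1$. An estimator with uniform error below $\delta/2$ then decides correctly between $\varphi_1(\xi_i)=0$ and $\varphi_1(\xi_i)=1$, for every remaining node at which one of these holds.

These are at least $n/2$ independent decision problems, since only the edges from $i$ to the revealed nodes depend on $\xi_i$. In each problem, both alternatives have prior probability at least $(h/2)^d$, and their divergence is at most $8c_3\log n$. By the Bretagnolle–Huber inequality (Tsybakov 2009), each has Bayes risk at least $\frac12(h/2)^dn^{-8c_3}$. All decisions are therefore correct with probability at most

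$$\exp(-c\,h^dn^{1-8c_3})+o(1).$$

This tends to zero when $8c_3<2\gamma/(2\gamma+d)$. □
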